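# Minimax extreme value index estimators using selective coupling in a semi-supervised setting

Claude

*Autonomous unpublished manuscript*

---

Semi-supervised estimators of a positive Extreme Value Index (EVI) combine $n$ coupled target–source observations with $m$ unpaired source observations. We determine how much more these numbers of observations can deliver when the $n$ target evaluations may be chosen after seeing the source values, as in multi-fidelity simulation. We assume that $n+m\asymp n^b$ with $b>1$, that the target lies in a Hall class with known exponent $\rho$, and that the copula satisfies a one-sided bound with known exponent $\theta\ge1$. For the Gumbel copula, $\theta$ is the usual parameter. We find the minimax rate over all sequential designs, except in the boundary case $\theta=2$, $b=1+1/(2\rho)$. The gain over every estimator based on random coupling is polynomial in $n$ exactly when $\theta>1$. For $\theta>2$ and $b>1+1/(2\rho)$, the rate is $1/(\sqrt n\ln n)$, faster than the parametric rate. In this regime, if the conditional density of the copula has a regular tail limit, we also find the exact local minimax constant and attain it with a two-stage ratio of means estimator. The tail dependence coefficient does not determine the rate.

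---

## 1 Introduction

The Extreme Value Index (EVI) $\gamma>0$ of a heavy-tailed variable governs every extrapolation beyond the data, but only the largest observations carry information about it. Suppose that, at exceedance probability $p$, the tail differs from a Pareto tail by a relative term of order $p^\rho$. Then $n$ observations give an error of order $n^{-\rho/(2\rho+1)}$, and this cannot be improved (Hall and Welsh, 1984; see also Drees, 2001).

In the semi-supervised setting, the target variable is observed $n$ times together with a cheaper source variable, which is observed $m$ more times. Ahmed and Einmahl (2019) correct the Hill estimator with two source Hill estimators. With equal tail fractions, their relative variance reduction is $\lambda^2m/(n+m)$, where $\lambda$ is the tail dependence coefficient. Ahmed, Einmahl and Zhou (2025) treat the maximum likelihood estimator. Bocquet-Nouaille, Morio and Bobbia (2025) write the Hill estimator as a ratio of means and apply control variates to both terms. They also relate the gain to $\lambda^2$, and illustrate it on Gumbel copulas and on a multi-fidelity water surge model.

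In these works the coupled units are a random subsample. With a multi-fidelity simulator, one can instead run the cheap model on all inputs and then decide where to run the expensive one. This idea goes back to two-phase sampling (Neyman, 1938), and a related one underlies multi-fidelity importance sampling (Peherstorfer et al., 2016). The closest work is that of Kim, O'Connor, Pipiras and Sapsis (2024). They select low-fidelity outputs in order to estimate the high-fidelity density and its tails, with a proposal chosen to equalize the relative variance of a kernel estimator. To our knowledge, neither the best rate nor the best constant for the EVI under such selection was known.

This paper determines both, for $n+m\asymp n^b$ with $b>1$ and a Hall class with known $\rho$. The relevant feature of the dependence is an exponent $\theta$, also assumed known, which measures how rarely the target is much more extreme than the source.

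- With random coupling, no estimator improves on the rate $n^{-\rho/(2\rho+1)}$.
- With selective coupling, the minimax rate has four regimes in $\theta$, and is limited by the rate for $n+m$ fully observed units. The upper and lower bounds match, logarithms included, unless $\theta=2$ and $b=1+1/(2\rho)$.
- For $\theta>2$ and $b>1+1/(2\rho)$, under a regular conditional tail limit, the optimal asymptotic variance is
$$\frac{4\gamma^2\sigma^2}{\left(b-1-\frac1{2\rho}\right)^2\,n\ln^2n},$$
where $\sigma^2$ is an explicit functional of the copula.

The lower bounds cover all sequential and randomized designs. They hold in arbitrarily small neighbourhoods of the Pareto–Gumbel models simulated by Bocquet-Nouaille et al. (2025).

Section 2 defines the model, and Section 3 describes selective coupling. Section 4 contains the estimator and the main results, which Section 5 applies to extreme value copulas. The main proofs are in the appendices.

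## 2 Extreme value framework

### 2.1 Target tail and target–source dependence

Let the target $Y^T$ and the source $Y^S$ have continuous distribution functions $F_T$ and $F_S$. Put
$$U=1-F_T(Y^T),\qquad V=1-F_S(Y^S),\qquad Q(u\mid v)=\mathbb P(U\le u\mid V=v).$$
Small values of $U$ and $V$ correspond to extremes.

**Definition 1 (Model).** Fix $\rho>0$, $\theta\ge1$ and $B,L>1$. The class $\mathcal P$ consists of the laws such that, for some $\gamma,a\in[1/B,B]$,
$$\left|a^{-1}y^{1/\gamma}\,\mathbb P(Y^T>y)-1\right|\le By^{-\rho/\gamma},\qquad y\ge1,\tag{1}$$
and
$$Q(u\mid v)\le L\,(u/v)^\theta,\qquad u>0,\ 0<v<1.\tag{2}$$

Condition (1) is a Hall condition, with EVI $\gamma$ and second-order parameter $-\rho$. Condition (2) bounds the conditional tail of $V/U$ by $Lw^{-\theta}$. The source margin is unknown and need not belong to a domain of attraction. The copula need not be smooth.

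### 2.2 Local lower bounds

The lower bounds are proved near laws for which (2) is sharp, or which are non-degenerate when $\theta>2$.

**Definition 2 (Reference law).** A law $P_0$ is a reference law if the following conditions hold.

- $P_0(Y^T>y)=y^{-1/\gamma_0}$ for $y\ge1$, with $1/B<\gamma_0<B$.
- Its conditional distribution $Q_0$ satisfies (2) with a constant $L_0<L$.
- $Q_0(\cdot\mid v)$ has a density $q_0$, and for some $c_0>0$ and $v_0\in(0,1)$,
$$q_0(u\mid v)\ge c_0\,u^{\theta-1}v^{-\theta},\qquad 0<u\le v\le v_0.\tag{3}$$
For $\theta=1$, (3) is required only when $v\ge v_0/e$. For $\theta>2$, it is required only when $u\ge v/e$.

The neighbourhood $\mathcal P_\eta$ of $P_0$ is the set of laws in $\mathcal P$ with $|\gamma-\gamma_0|\le\eta$ and
$$e^{-\eta}Q_0(e^{-\eta}u\mid v)\le Q(u\mid v)\le e^{\eta}Q_0(e^{\eta}u\mid v)\quad\text{for all }u,v.\tag{4}$$

For small $\eta$, (4) implies (2). The local rates below therefore describe the reference copula itself.

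**Definition 3 (Tail ratio).** A reference law has tail ratio $W$ if the conditional density of $\ln(V/U)$ given $V=v$ converges locally uniformly, as $v\to0$, to a continuous positive probability density $f$ on $\mathbb R$. Here $W$ denotes a variable whose logarithm has density $f$.

For $\theta>2$, condition (2) gives $\sigma^2:=\operatorname{Var}(W)\in(0,\infty)$.

We use the following form of the Hájek–Le Cam theorem. Throughout, $\mathcal N$ is a standard normal variable.

**Theorem 1 (van der Vaart and Wellner, 1996, Theorem 3.11.5).** Let $(P_{n,h})_{h\in\mathbb R}$ be experiments such that, under $P_{n,0}$,
$$\ln\frac{dP_{n,h}}{dP_{n,0}}=hS_n-\frac{h^2I_*}2+o_{\mathbb P}(1),\qquad S_n\xrightarrow{d}\sqrt{I_*}\,\mathcal N,\qquad I_*>0.$$
Let the real parameters $\gamma_{n,h}$ satisfy $v_n(\gamma_{n,h}-\gamma_{n,0})\to\dot\gamma h$. Then, for all estimators $\widehat\gamma_n$ and all $x>0$,
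$$\sup_{H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}P_{n,h}\big(v_n|\widehat\gamma_n-\gamma_{n,h}|>x\big)\ge\mathbb P\big(|\dot\gamma\,\mathcal N|>x\sqrt{I_*}\big).$$

## 3 The selective coupling method

Let $(Y_i^T,Y_i^S)_{i=1\dots N}$ be i.i.d., where $N=n+m$.

**Definition 4 (Procedure).** A procedure observes all $N$ source values and then the target values of at most $n$ units, one at a time. Each choice may depend on the source values, on the target values already seen, and on independent randomization. It ends with an estimate of $\gamma$. *Random coupling* is the choice of the units $1,\dots,n$.

Rank the units by decreasing source value, and let $Y^T_{[r]}$ be the target value of the unit of rank $r$. Draw ranks $R_1,\dots,R_{n_1}$ independently from a positive probability vector $\pi$. For a function $\phi\ge0$, the estimator of Hansen and Hurwitz (1943) is
$$\widehat M=\frac1{n_1}\sum_{i=1}^{n_1}\xi_i,\qquad \xi_i=\frac{\phi(Y^T_{[R_i]})}{N\pi(R_i)}.\tag{5}$$

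Given the $N$ pairs, the $\xi_i$ are i.i.d. with mean $M^*=N^{-1}\sum_{i\le N}\phi(Y^T_i)$, whatever the copula. Let $E$ be an event determined by the pairs and $R_1$. Splitting each summand according to the corresponding event gives
$$\mathbb E|\widehat M-M^*|\le\left(\frac{\mathbb E[\xi_1^2\mathbf 1_E]}{n_1}\right)^{1/2}+2\,\mathbb E[\xi_1\mathbf 1_{E^c}].\tag{6}$$

## 4 Minimax Extreme Value Index estimators using selective coupling

### 4.1 Selective ratio estimator

The estimator measures the tail at two levels and reads the EVI from the slope between them.

**Definition 5 (Selective ratio estimator).** Let $n_0=\lceil\sqrt n\rceil$ and $n_1=\lfloor(n-n_0)/2\rfloor$. The tuning parameters are two levels $0<s_1<s_2$, a width $d\ge1$, and two positive probability vectors $\pi_1,\pi_2$.

1. Couple the first $n_0$ units. With $y_0=n_0^{1/(2B)}$, compute the pilot estimate
$$\tilde\gamma=\left(\ln\frac{\#\{i\le n_0:Y_i^T>y_0\}}{\#\{i\le n_0:Y_i^T>ey_0\}}\right)^{-1}.$$
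2. On the other $N-n_0$ units, compute $\widehat M_1$ and $\widehat M_2$ by (5), using independent draws from $\pi_1$ and $\pi_2$ and the functions
$$\phi_j(y)=\frac1d\int_{s_j}^{s_j+d}e^x\,\mathbf 1\{y>e^{\tilde\gamma x}\}\,dx,\qquad j=1,2.$$
3. Return
$$\widehat\gamma_{SR}=\tilde\gamma\left(1+\frac{\ln(\widehat M_1/\widehat M_2)}{s_2-s_1}\right)^{-1}.$$

Undefined expressions are set to $1$.

The estimator uses at most $n$ target values, and it uses the source only through its ranks. Since $N-n_0\sim N$, we write $N$ for $N-n_0$ in the tuning parameters and in the proofs of upper bounds.

### 4.2 Minimax rates

Define $\psi_n=\max\{N^{-\rho/(2\rho+1)},\psi_n^\circ\}$, where
$$\psi_n^\circ=\begin{cases}
n^{-\rho/(2\rho+2-\theta)}&\text{if }1\le\theta<\min(2,1+\rho),\\[2pt]
n^{-(1-1/\theta)}/\ln n&\text{if }1+\rho\le\theta<2,\\[2pt]
1/\sqrt{n\ln n}&\text{if }\theta=2,\\[2pt]
1/(\sqrt n\,\ln n)&\text{if }\theta>2.
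\end{cases}$$

**Proposition 1.** Let $N\asymp n^b$ with $b>1$.

1. Assume $(\theta,b)\ne(2,1+\frac1{2\rho})$. The tuning parameters can be chosen, as functions of $n,N,b,\rho,\theta$, so that
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(|\widehat\gamma_{SR}-\gamma|>C\psi_n\big)=0.$$
2. For every reference law and every $\eta>0$, there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_{P\in\mathcal P_\eta}P\big(|\widehat\gamma-\gamma|>c\psi_n\big)\ge\frac14.$$
3. Among procedures with random coupling, the minimax rate in the sense of statements 1 and 2 is $n^{-\rho/(2\rho+1)}$, for all $\theta\ge1$ and $b>1$.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. In the excluded case, the proofs place the rate between $n^{-1/2}$ and $n^{-1/2}\ln n$, and we do not close this gap.

Statement 3 is the Hall–Welsh bound in the present model. It shows that neither the transferred Hill estimator nor any refinement of it can change the rate. In contrast, $\psi_n$ is smaller by a power of $n$ as soon as $\theta>1$. When $\psi_n=N^{-\rho/(2\rho+1)}$ in statement 1, the $n$ selected evaluations give the same rate as evaluating the target on all $N$ units.

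### 4.3 Optimal asymptotic variance

Let $b>1+1/(2\rho)$ and put
$$\ell_n=\ln N-\Big(1+\frac1{2\rho}\Big)\ln n\ \sim\ \Big(b-1-\frac1{2\rho}\Big)\ln n.$$
Write $t_r=\ln(N/r)$, and let $D_j(r)$ be the distance from $t_r$ to $[s_j,s_j+d]$. Choose
$$d=\sqrt{\ln n},\qquad s_1=\frac{\ln n}{2\rho}+d,\qquad s_2=\ln\frac Nn-2d,\qquad \pi_j(r)\propto\frac1{r\,(1+D_j(r))^2}.\tag{7}$$
This choice does not depend on the copula or on $\theta$.

**Proposition 2.** Let $\theta>2$ and $N\asymp n^b$ with $b>1+1/(2\rho)$. Let $P_0$ be a reference law with tail ratio $W$, and let $\sigma^2=\operatorname{Var}(W)$.

1. Use the tuning (7). For any $\eta_n\to0$ and any laws $P_n\in\mathcal P_{\eta_n}$ with EVI $\gamma_n$,
$$\sqrt n\,\ell_n\,(\widehat\gamma_{SR}-\gamma_n)\xrightarrow{d}2\gamma_0\sigma\,\mathcal N\qquad\text{under }P_n.$$
2. For all $\eta>0$ and $x>0$,
$$\liminf_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_{P\in\mathcal P_\eta}P\big(\sqrt n\,\ell_n|\widehat\gamma-\gamma|>x\big)\ge\mathbb P\big(2\gamma_0\sigma|\mathcal N|>x\big).$$

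Appendix C contains the proof. Statement 1 covers in particular every fixed law in $\mathcal P$ with EVI $\gamma_0$ and the copula of $P_0$. The laws constructed for the lower bounds in both propositions have the same source margin and the same tail copula as $P_0$. Knowing these two objects would therefore not help.

The factor $\ell_n$ has a simple interpretation. The Pareto approximation has relative error $O(n^{-1/2})$ at exceedance probabilities below $n^{-1/(2\rho)}$. The $N$ units contain about $n$ exceedances at probability $n/N$. Selection allows the tail to be measured with relative error of order $n^{-1/2}$ near both ends of this range, whose logarithmic length is $\ell_n$.

## 5 Application to extreme value copulas

### 5.1 Verification of the assumptions

Let $W>0$ have mean $1$ and a continuous positive density $f_W$ on $(0,\infty)$. With $x=-\ln(1-u)$ and $y=-\ln(1-v)$, the associated extreme value copula is
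$$\mathbb P(U>u,V>v)=\exp\{-\mathbb E\max(xW,y)\}.$$
Differentiation gives
$$1-Q_0(u\mid v)=e^{-\mathbb E(xW-y)_+}\,\mathbb P(W\le y/x),$$
$$q_0(u\mid v)=e^{x-\mathbb E(xW-y)_+}\Big\{\frac y{x^2}f_W(y/x)+\mathbb P(W\le y/x)\,\mathbb E[W\mathbf 1\{W>y/x\}]\Big\}.$$

Suppose that $\mathbb P(W>w)\le Cw^{-\theta}$ with $\theta>1$. The first formula gives
$$Q_0(u\mid v)\le\mathbb P(W>y/x)+\mathbb E(xW-y)_+\le C'(x/y)^\theta\max(1,y).$$
We have $y^{-\theta}\max(1,y)\le v^{-\theta}$, and $x\le2u$ for $u\le1/2$. The case $u>1/2$ being trivial, (2) holds for $L$ large enough.

The second formula shows that $u\,q_0(u\mid v)\to e^wf_W(e^w)$ when $u=ve^{-w}$ and $v\to0$, locally uniformly in $w$. Hence the tail ratio is $W$, and (3) holds if $\theta>2$. The formula also gives $q_0\ge yx^{-2}f_W(y/x)$. So for $1<\theta\le2$, (3) holds with $v_0=1/2$ whenever $f_W(w)\ge cw^{-\theta-1}$ on $[1,\infty)$.

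### 5.2 Gumbel copula

The Gumbel copula with parameter $\theta>1$ corresponds to $\mathbb P(W\le w)=(1+w^{-\theta})^{1/\theta-1}$. With a Pareto target, it is thus a reference law with exponent $\theta$. The variable $(1+W^{-\theta})^{-1}$ has the Beta$(1-1/\theta,1)$ law, so for $\theta>2$,
$$\sigma^2=\frac{\Gamma(1+1/\theta)\,\Gamma(1-2/\theta)}{\Gamma(1-1/\theta)}-1.$$

For $\rho=1$ and $N=n^2$, three parameter values used by Bocquet-Nouaille et al. (2025) give the following local minimax rates.

| $\theta$ | Random coupling | Selective coupling | $\sigma^2$ |
|---|---|---|---|
| $1.4$ | $n^{-1/3}$ | $n^{-5/13}$ | $\infty$ |
| $5$ | $n^{-1/3}$ | $1/(\sqrt n\ln n)$ | $0.174$ |
| $10$ | $n^{-1/3}$ | $1/(\sqrt n\ln n)$ | $0.036$ |

### 5.3 Influence of the tail dependence

Recall that $\lambda=\lim_{v\to0}\mathbb P(U\le v\mid V\le v)$.

**Corollary 1.** Let $N\asymp n^b$ with $b>1+1/(2\rho)$, and let $\lambda\in(0,1)$. For $L$ large enough, there are two reference laws with tail dependence $\lambda$ whose local minimax rates under selective coupling are, respectively, $n^{-\rho/(2\rho+1)}$ and $1/(\sqrt n\ln n)$.

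*Proof.* For the first law, mix the independence copula, with weight $p\in(0,1)$, and a Gumbel copula with parameter $\theta'>1$. The tail dependence $(1-p)(2-2^{1/\theta'})$ can take any value in $(0,1)$. Condition (2) holds with $\theta=1$, and so does (3), since $q_0\ge p$.

For the second law, take the Hüsler–Reiss copula, for which $W=e^{\varsigma\mathcal N-\varsigma^2/2}$. It satisfies the assumptions with $\theta=3$. Its tail dependence $2\,\mathbb P(\mathcal N>\varsigma/2)$ also ranges over $(0,1)$. Proposition 1 applies to both laws. ∎

## 6 Conclusion

In the model considered here, control variates on a randomly coupled sample cannot improve the rate of EVI estimation. Choosing the coupled units gains a power of $n$ when $\theta>1$. For $\theta>2$ and $b>1+1/(2\rho)$, it gives a rate faster than $n^{-1/2}$. If a tail ratio exists, two stages then perform asymptotically as well as any sequential design, including the constant.

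These gains require that the target can be evaluated on chosen units. The results are asymptotic and assume a known $\rho$; finite-sample tuning and adaptation are not addressed. The lower bounds perturb the copula at intermediate levels. They do not apply if the copula is assumed to be parametric, or to approach its tail limit at a prescribed fast rate.

## Appendix A. Proof of Proposition 1: the upper bounds

In the appendices, $C$ denotes a constant that may change from line to line. In this appendix, all bounds are uniform over $\mathcal P$.

### A.1 Preliminary results

**The pilot.** By (1), the two counts defining $\tilde\gamma$ have expectations at least of order $n_0y_0^{-B}=\sqrt{n_0}$. The ratio of these expectations is $e^{1/\gamma}(1+O(y_0^{-\rho/B}))$. By Chebyshev's inequality, there is $c_1>0$ such that $\beta:=\tilde\gamma/\gamma$ satisfies $|\beta-1|\le n^{-c_1}$ with probability tending to $1$.

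We condition on such a pilot, which is independent of the remaining units. Then $(\beta-1)\ln N\to0$, and
$$p(x):=\mathbb P(Y^T>e^{\tilde\gamma x})=ae^{-\beta x}\big(1+O(e^{-\rho x})\big)\le Ce^{-x},\qquad0\le x\le\ln N.\tag{8}$$

**Error decomposition.** All the tunings used satisfy $s_1\to\infty$, $s_2-s_1\ge1$ and $s_2+d\le\ln N$ for large $n$. By (8),
$$M_j:=\mathbb E\phi_j(Y^T)=a\,e^{(1-\beta)s_j}\Big(\frac1d\int_0^de^{(1-\beta)x}dx\Big)\big(1+O(e^{-\rho s_j})\big).$$
Thus $M_j/a\to1$ and $\ln(M_1/M_2)=(\beta-1)(s_2-s_1)+O(e^{-\rho s_1})$. It follows that
$$\frac\gamma{\widehat\gamma_{SR}}-1=\frac{\ln(\widehat M_1/M_1)-\ln(\widehat M_2/M_2)+O(e^{-\rho s_1})}{\beta\,(s_2-s_1)}.\tag{9}$$
Since $0\le\phi_j\le e^{s_j+d}$, the full-sample mean $M_j^*$ satisfies
$$\mathbb E(M_j^*-M_j)^2\le Ce^{s_j+d}/N.\tag{10}$$

**Tails of the summands.** The $r$-th smallest value $V_{(r)}$ has a Beta$(r,N+1-r)$ law. For $r\ge\theta+1$,
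$$\mathbb EV_{(r)}^{-\theta}=\frac{\Gamma(N+1)\Gamma(r-\theta)}{\Gamma(N+1-\theta)\Gamma(r)}\le C(N/r)^\theta.$$
Given all the $V_i$, the corresponding variables $U_{[r]}$ are independent, with distribution functions $Q(\cdot\mid V_{(r)})$. With $t_r=\ln(N/r)$, (2) and (8) give
$$\mathbb P(Y^T_{[r]}>e^{\tilde\gamma x})\le Ce^{-\theta(x-t_r)},\qquad0\le x\le\ln N.\tag{11}$$
This bound also holds for $r<\theta+1$, because then $x-t_r\le\ln(\theta+1)$.

Fix $j$, write $s=s_j$, and put $\Xi_r=d\,e^{-t_r}\phi_j(Y^T_{[r]})$. The summand of (5) with drawn rank $R$ is
$$\xi=\frac{\Xi_R}{d\,R\,\pi_j(R)}.$$
For $w>0$,
$$\Xi_r>w\iff e^s+we^{t_r}<e^{s+d}\ \text{ and }\ Y^T_{[r]}>(e^s+we^{t_r})^{\tilde\gamma}.\tag{12}$$
Hence (11) yields
$$\mathbb P(\Xi_r>w)\le C\,(w+e^{s-t_r})^{-\theta}\,\mathbf 1\{w<e^{s+d-t_r}\}.\tag{13}$$

### A.2 Two designs

Let $\epsilon_n$ be $n^{1/\theta-1}$ for $\theta<2$, $\sqrt{(\ln n)/n}$ for $\theta=2$, and $n^{-1/2}$ for $\theta>2$.

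**Wide design.** Let $\theta>1$. Take $d\asymp\ln n$, $s_2=s_1+d$ and $\pi_j(r)\propto1/r$. Then $\xi\le C\,\Xi_R$, so $\mathbb P(\xi>w)\le Cw^{-\theta}$ by (13). Applying (6) with $E=\{\xi\le n^{1/\theta}\}$ gives
$$\mathbb E|\widehat M_j-M_j^*|\le C\epsilon_n.\tag{14}$$

**Narrow design.** Take $d=1$ and $s_2=s_1+1$. Put
$$k=Ne^{-s_1},\qquad\kappa=\min(n^{1/\theta},e^{s_1}),\qquad p_r=\min(1,k/r)^\theta.$$
Let $\pi_1=\pi_2$ be the equal mixture of the uniform vector and the vector proportional to $\sqrt{p_r}\,\mathbf 1\{r\le\kappa k\}$. The second component is a truncated Neyman allocation.

We have $\phi_j\le CN/k$, and $\mathbb P(\phi_j(Y^T_{[r]})>0)\le Cp_r$ by (11). For $E=\{R\le\kappa k\}$, this gives
$$\mathbb E[\xi^2\mathbf 1_E]\le C\Big(\frac1k\sum_{r\le\kappa k}\sqrt{p_r}\Big)^2,\qquad\mathbb E[\xi\mathbf 1_{E^c}]\le\frac Ck\sum_{\kappa k<r\le N}p_r.$$
The last sum is empty if $\kappa=e^{s_1}$. Otherwise $\kappa=n^{1/\theta}$, and the last bound is $O(n^{1/\theta-1})$ if $\theta>1$. Hence, provided that $\theta>1$ or $\kappa=e^{s_1}$,
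$$\mathbb E|\widehat M_j-M_j^*|\le\frac C{\sqrt n}\int_0^\kappa\min(1,y^{-\theta/2})\,dy+Cn^{1/\theta-1}\mathbf 1\{\kappa<e^{s_1}\}.\tag{15}$$

### A.3 Choice of the levels

Write $s_*=(\ln N)/(2\rho+1)$, so that $e^{-\rho s_*}=(e^{s_*}/N)^{1/2}=N^{-\rho/(2\rho+1)}$. Put
$$c_2=\frac{b\rho}{2\rho+1}-\min\Big(1-\frac1\theta,\frac12\Big).$$

**Case 1: $\theta<\min(2,1+\rho)$.** Use the narrow design with $e^{s_1}=\min(e^{s_*},n^{1/(2\rho+2-\theta)})$, so that $e^{-\rho s_1}\asymp\psi_n$. Since $2\rho+2-\theta>\theta$, we have $\kappa=e^{s_1}$. The bound (15) is then at most $Cn^{-1/2}e^{(1-\theta/2)s_1}\le Ce^{-\rho s_1}$. The square root of (10) is also $O(e^{-\rho s_1})$. By (9), the error is $O_{\mathbb P}(\psi_n)$.

**Case 2: $\theta\ge\min(2,1+\rho)$ and $c_2>0$.** Use the wide design with $s_1=s_*$ and $d=\frac12c_2\ln n$. Both $e^{-\rho s_1}$ and $(e^{s_2+d}/N)^{1/2}=n^{c_2/2}N^{-\rho/(2\rho+1)}$ are $o(\epsilon_n)$. By (9), (10) and (14), the error is $O_{\mathbb P}(\epsilon_n/\ln n)=O_{\mathbb P}(\psi_n^\circ)$.

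**Case 3: $\theta\ge\min(2,1+\rho)$ and $c_2\le0$.** Use the narrow design with $s_1=s_*$. The bound (15) is $O(\epsilon_n)$ for $\theta\ne2$, and $O(n^{-1/2}\ln n)$ for $\theta=2$. It is therefore $O(N^{-\rho/(2\rho+1)})$ unless $\theta=2$ and $c_2=0$, which is the excluded case. By (9) and (10), the error is $O_{\mathbb P}(\psi_n)$.

**Random coupling.** Keep only the $n$ coupled units, and use the observable means $M_j^*$ in place of $\widehat M_j$. Take $d=1$ and $s_1=s_2-1=(\ln n)/(2\rho+1)$. Then (9) and (10) give the rate $n^{-\rho/(2\rho+1)}$. ∎

## Appendix B. Proof of Proposition 1: the lower bounds

### B.1 Construction of the alternatives

We change the EVI while leaving the source margin fixed and changing each conditional law of the target very little.

Under $P_0$, put $X=-\ln U$ and $Z=-\ln V$, so that $Y^T=e^{\gamma_0X}$. Let $k_0(x\mid z)$ and $\bar K_0(x\mid z)$ be the conditional density and survival function of $X$. With $z_0=-\ln v_0$, condition (3) reads
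$$k_0(x\mid z)\ge c_0e^{-\theta(x-z)},\qquad x\ge z\ge z_0,\tag{16}$$
with the restrictions given in Definition 2.

Take $\delta\in\mathbb R$, numbers $1\le d<x_1\le x_c\le\ln N$, and $x_2=2\ln N$. Define
$$\omega(x)=\Big(1-\frac{\operatorname{dist}(x,[x_1,x_2])}d\Big)_+,\qquad\alpha(x)=(x-x_c)\,\omega(x),\qquad A(x)=e^{\delta\alpha(x)}-1.$$
Let $\chi(x,z)$ be a possibly signed kernel, Lipschitz in $x$, such that $\int_0^\infty\chi(x,z)\,dz=1$ for $x$ in the support of $\omega$. Put
$$\Delta(x,z)=e^{z-x}\chi(x,z)A(x),\qquad g(x,z)=-\frac{\partial_x\Delta(x,z)}{k_0(x\mid z)},$$
with the convention $0/0=0$. As $A$ has compact support in $(0,\infty)$, we have $\int g\,k_0\,dx=0$ for every $z$.

Assume $\|g\|_\infty\le1/2$ and $|\delta|<1$. Keep the law of the source, and give $X$ the conditional density $(1+g)k_0$. Its conditional survival function is $\bar K_0+\Delta$. Integrating against $e^{-z}dz$ gives the exact identity
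$$\mathbb P(X>x)=e^{-x}(1+A(x))=e^{-x+\delta\alpha(x)}.\tag{17}$$
The target margin thus does not depend on $\chi$. The kernel only decides at which source levels the change is placed.

Finally, set $Y^T=e^{\gamma_0\Lambda(X)}$. Here $\Lambda(x)=x$ for $x\le x_2$, and for $x>x_2$ the value $\Lambda(x)$ solves
$$\Lambda(x)-\delta(\Lambda(x)-x_c)=x-\delta\alpha(x).$$
The function $\Lambda$ is continuous. It is strictly increasing because $X$ has a positive density. Call the resulting law $P^\delta$.

**Lemma 1.** For every $\eta>0$, there is $\eta'\in(0,1/2)$ such that, if $N\ge3$ and
$$|\delta|\ln N\le\eta',\qquad|\delta|(1+x_c-x_1)e^{\rho x_1}\le\eta',\qquad\|g\|_\infty\le\eta',\tag{18}$$
then $P^\delta\in\mathcal P_\eta$, with EVI $\gamma_0/(1-\delta)$.

*Proof.* Put $\gamma=\gamma_0/(1-\delta)$ and $a=e^{-\delta x_c}$. For small $\eta'$, both lie in $[1/B,B]$, and $|\gamma-\gamma_0|\le\eta$.

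Let $y=e^{\gamma_0x}$. By (17) and the definition of $\Lambda$, the quantity $a^{-1}y^{1/\gamma}P^\delta(Y^T>y)$ equals $1$ for $x\ge x_1$. For $0\le x<x_1$, it equals $\exp\{\delta(1-\omega(x))(x_c-x)\}$. This differs from $1$ by at most
$$2|\delta|(x_c-x)\le C|\delta|(1+x_c-x_1)e^{\rho(x_1-x)}\le C\eta'y^{-\rho/\gamma}.$$
So (1) holds for small $\eta'$.

Under $P^\delta$, we have $U=e^{-X+\delta\alpha(X)}$. At $u=e^{-x+\delta\alpha(x)}$ and $v=e^{-z}$, the value $Q(u\mid v)$ therefore lies between the two numbers
$$(1\pm\eta')\bar K_0(x\mid z)=(1\pm\eta')\,Q_0(ue^{-\delta\alpha(x)}\mid v).$$
Since $|\delta\alpha|\le3\eta'$ and $L_0<L$, both (4) and (2) hold for small $\eta'$. ∎

We also have $Q(u\mid v)=Q_0(u\mid v)$ for $u<e^{-x_2-d}$, so the tail copula is unchanged.

### B.2 Likelihood of a sequential procedure

Under (18), the probability that some $X_i$ exceeds $x_2$ is $O(1/N)$. Giving a procedure the values $e^{\gamma_0X_i}$ in place of $Y_i^T$ thus changes all probabilities by $O(1/N)$. We make this replacement from now on. We may also assume that the procedure selects exactly $n$ distinct units $i_1,\dots,i_n$.

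Condition on the sources, the randomization and the first $j-1$ target values. The index $i_j$ is then determined, and $X_{i_j}$ has its conditional law given $Z_{i_j}$. The likelihood ratio of the observations with respect to $P_0$ is therefore
$$\prod_{j=1}^n\big(1+g(X_{i_j},Z_{i_j})\big).\tag{19}$$

Put $J(z)=\int g^2k_0\,dx$. Since $-\ln(1+g)\le-g+g^2$ for $|g|\le1/2$, the Kullback–Leibler divergence of the observations, computed under $P_0$, satisfies
$$\mathrm{KL}\le\mathbb E_0\sum_{j=1}^nJ(Z_{i_j})\le\min\Big\{n\sup_zJ(z),\ N\,\mathbb EJ(Z)\Big\}.\tag{20}$$
For random coupling, $\mathrm{KL}\le n\,\mathbb EJ(Z)$.

### B.3 Choice of the kernel

Let $\psi$ be the rate to be proved, either $\psi_n$ or $n^{-\rho/(2\rho+1)}$. For a small constant $c>0$, take
$$\delta=c\psi,\qquad d=1,\qquad x_c=x_1=\rho^{-1}\ln(1/\psi).$$
Then $x_1\asymp\ln n$ and $x_1\le\ln N$. The first two conditions in (18) hold for $c\le\eta'$ and large $n$. Moreover,
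$$|A|+|A'|\le C\delta\mu,\qquad\mu(x)=(2+x-x_1)\,\mathbf 1\{x_1-1\le x\le x_2+1\}\le C\ln n.$$

For large $n$, each kernel below makes $\Delta$ vanish outside the region where (16) holds. With $\bar\chi=|\chi|+|\partial_x\chi|$, we get
$$|g|\le C\delta\,\mu(x)\,e^{(\theta-1)(x-z)}\bar\chi,\qquad J(z)\le C\delta^2\int\mu(x)^2e^{(\theta-2)(x-z)}\bar\chi^2\,dx.\tag{21}$$
We show in each case that $\|g\|_\infty\le Cc$ and $\mathrm{KL}\le Cc^2$, with $C$ independent of $c$. Let $\chi_0$ be a $C^1$ probability density on $\mathbb R$ supported in $[0,1]$.

**(a) The rate $N^{-\rho/(2\rho+1)}$, random coupling, and $\theta>2$.** Take $\chi(x,z)=\chi_0(x-z)$. By (21), $\|g\|_\infty\le C\delta\ln n\to0$ and $\sup J\le C\delta^2\ln^2n$. Also,
$$J(z)\le C\delta^2(3+z-x_1)^2\,\mathbf 1\{z\ge x_1-2\},$$
so that
$$\mathbb EJ(Z)\le C\delta^2e^{-x_1}=Cc^2\psi^{2+1/\rho}.$$
Thus $\mathrm{KL}\le Cc^2$ for $\psi=N^{-\rho/(2\rho+1)}$, for $\psi=1/(\sqrt n\ln n)$, and, under random coupling, for $\psi=n^{-\rho/(2\rho+1)}$.

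**(b) The rate $\psi_n^\circ$ for $\theta=2$.** Take
$$\tau=\min\big(\tfrac12x_1,\tfrac14\ln n\big),\qquad\chi(x,z)=\tau^{-1}\chi_0\big((x-z)/\tau\big).$$
Then $\tau\asymp\ln n$. By (21), $\|g\|_\infty\le C\delta n^{1/4}\to0$ and $\sup J\le C\delta^2(\ln^2n)/\tau\le Cc^2/n$.

**(c) The rate $\psi_n^\circ$ for $1<\theta<2$.** In this range,
$$\psi=\min\big\{n^{1/\theta-1}/\ln n,\ n^{-\rho/(2\rho+2-\theta)}\big\}.$$
Take
$$\tau=\theta^{-1}\ln n,\qquad\chi(x,z)=\chi_0\big(z-z_0-(x-\tau)_+\big).$$
On the support of $\chi$, we have $z\ge z_0$ and $x-z=\min(x,\tau)+O(1)$. Hence $\|g\|_\infty\le C\delta\,n^{1-1/\theta}\ln n\le Cc$.

For fixed $z$, the part of the support with $x>\tau$ has length at most $1$. Splitting the integral in (21) at $\tau$ gives
$$\sup J\le C\delta^2\Big(e^{(\theta-2)x_1}+e^{(\theta-2)\tau}\ln^2n\Big)=Cc^2\Big(\psi^{(2\rho+2-\theta)/\rho}+\psi^2n^{1-2/\theta}\ln^2n\Big)\le\frac{Cc^2}n.$$

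**(d) The rate $\psi_n^\circ$ for $\theta=1$.** Take $\chi(x,z)=\chi_0(z-z_0)$. Then $\|g\|_\infty\le C\delta\ln n\to0$ and $\sup J\le C\delta^2e^{-x_1}=Cc^2/n$.

In every case, choose $c$ small enough that (18) holds and $\mathrm{KL}\le1/8$. By Pinsker's inequality, the two laws of the observations are within $1/4+o(1)$ in total variation. The two EVIs differ by at least $\gamma_0c\psi$. Under one of $P_0$ and $P^\delta$, the error therefore exceeds $\gamma_0c\psi/3$ with probability at least $3/8-o(1)$, uniformly over procedures. ∎

## Appendix C. Proof of Proposition 2: the optimal asymptotic variance

### C.1 Proof of the first statement

We condition on the pilot as in A.1, and write $a_n$ for the constant $a$ of $P_n$. The tuning (7) gives
$$e^{-\rho s_1}=o(n^{-1/2}),\qquad e^{s_2+d}/N=o(1/n),\qquad s_2-s_1\sim\ell_n.$$
Since $n_1\sim n/2$, by (9) and (10) it suffices to prove that
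$$\frac{\sqrt{n_1}}{a_n}\big(\widehat M_1-M_1^*,\ \widehat M_2-M_2^*\big)\xrightarrow{d}\sigma\,(\mathcal N_1,\mathcal N_2),\tag{22}$$
with independent standard normal components. Fix $j$ and drop it from the notation.

**Moments.** The sum of $1/r$ over the ranks with $t_r$ in an interval of length $1$ is at most $2$. Over $t_r\in[s,s+d]$, the sum is $d+O(1)$. The normalizing constant of $\pi$ is thus $d+O(1)$, and
$$\xi=\big(1+O(1/d)\big)\,(1+D(R))^2\,\Xi_R.$$
Fix $\nu\in(2,\theta)$. Integrating (13), with probabilities also bounded by $1$, gives
$$\mathbb E\,\Xi_r^\nu\le Ce^{-\min(\nu,\theta-\nu)D(r)}.$$
Hence $\mathbb E\xi^\nu\le C$.

**Limit of two draws.** Let $R,R'$ be two independent draws, with summands $\xi,\xi'$. With probability tending to $1$, we have $R\ne R'$ and
$$t_R,\ t_{R'}\in[s+\sqrt d,\ s+d-\sqrt d].$$
On this event, $R\to\infty$ and $R/N\to0$ uniformly. Therefore $e^{t_R}V_{(R)}\to1$ and $V_{(R)}\to0$ in probability, and likewise for $R'$.

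Given the sources and two distinct ranks, the ratios $V_{(R)}/U_{[R]}$ and $V_{(R')}/U_{[R']}$ are independent. By (4), Definition 3 and Scheffé's lemma, they converge jointly in law to independent copies $W,W'$ of the tail ratio.

Fix $w>0$. On the same event and for large $n$, (12) and (8) show that, almost surely,
$$\Xi_R>w\iff U_{[R]}<p\big(\ln(e^s+we^{t_R})\big)=(1+o(1))\,a_ne^{-t_R}/w.$$
This holds locally uniformly in $w$. Hence $(\xi,\xi')/a_n\xrightarrow{d}(W,W')$.

**Conditional central limit theorem.** We use the two-draw argument of Hoeffding (1952). Let $\mathcal D$ denote the $N$ pairs, and let $F$ be bounded and continuous. The variable $\mathbb E[F(\xi/a_n)\mid\mathcal D]$ has mean tending to $\mathbb EF(W)$. Its second moment is
$$\mathbb E\big[F(\xi/a_n)F(\xi'/a_n)\big]\to(\mathbb EF(W))^2.$$
It therefore converges to $\mathbb EF(W)$ in probability. By truncation and the bound on $\mathbb E\xi^\nu$, this extends to $F(w)=w$ and $F(w)=w^2$.

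Thus $\operatorname{Var}(\xi/a_n\mid\mathcal D)\to\sigma^2$ in probability, while $\mathbb E[\xi^\nu\mid\mathcal D]=O_{\mathbb P}(1)$. Given $\mathcal D$, the estimators $\widehat M_1$ and $\widehat M_2$ are independent averages of i.i.d. variables. Lyapunov's theorem, applied conditionally, gives (22). ∎

### C.2 Proof of the second statement

**A nearly least favourable direction.** The function $\varphi_*(w)=(e^w-\mathbb EW)/\sigma^2$ satisfies
$$\int\varphi_*f=0,\qquad\int e^w\varphi_*f=1,\qquad\int\varphi_*^2f=\sigma^{-2}.$$
Approximate it in $L^2(f)$ by a continuous function with compact support. Then subtract a small multiple of a fixed bump function and rescale, so as to restore the first two identities. This gives a continuous, compactly supported $\varphi$ for which $I:=\int\varphi^2f$ is as close to $\sigma^{-2}$ as we wish.

The function $G(w)=\int_w^\infty\varphi f$ is $C^1$ and has compact support. Integration by parts gives $\int e^wG(w)\,dw=1$. In the construction of B.1, take $\chi(x,z)=e^{x-z}G(x-z)$ and
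$$d=\sqrt{\ln n},\qquad x_1=\frac{\ln n}{2\rho}-d,\qquad x_c=x_1+\frac{\ell_n}2,\qquad\delta=\frac h{\sqrt n\,\ell_n},$$
where $h\in\mathbb R$ is fixed. The corresponding function $g$ is
$$g_h(x,z)=\frac{(\varphi f)(x-z)\,A(x)-G(x-z)\,A'(x)}{k_0(x\mid z)}.$$

We have $\|\alpha\|_\infty=O(\ell_n)$ and $\|\alpha'\|_\infty=O(\sqrt{\ln n})=o(\ell_n)$. Both $g_h$ and $\alpha(z)\varphi(x-z)$ vanish unless $x-z$ lies in a fixed compact set and $z\ge x_1-d-O(1)$. In that region, $k_0(x\mid z)/f(x-z)\to1$ uniformly. Hence, uniformly in $(x,z)$,
$$\sqrt n\,g_h(x,z)=h\,\frac{\alpha(z)}{\ell_n}\,\varphi(x-z)+o(1).\tag{23}$$

The first and third quantities in (18) are $O(n^{-1/2})$, and the second is $O(e^{-\rho d})$. By Lemma 1, the alternative belongs to $\mathcal P_\eta$ for large $n$. Its EVI $\gamma_{n,h}$ satisfies
$$\sqrt n\,\ell_n(\gamma_{n,h}-\gamma_0)\to\gamma_0h.$$

**Information available to any design.** Fix an arbitrary sequence of procedures, and put
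$$S_n^\circ=\sum_{j=1}^ng_1(X_{i_j},Z_{i_j}),\qquad\mathcal I_n=\sum_{j=1}^n\int g_1(x,Z_{i_j})^2\,k_0(x\mid Z_{i_j})\,dx.$$
Under $P_0$, $S_n^\circ$ is a sum of martingale differences of size $O(n^{-1/2})$, with predictable variation $\mathcal I_n$.

The function $g_h-hg_1$ is conditionally centred, and it is uniformly $o(n^{-1/2})$ by (23). Its sum over the selected units is therefore $o_{\mathbb P}(1)$. Moreover, $\sum_jg_1(X_{i_j},Z_{i_j})^2-\mathcal I_n$ is centred, with variance $O(1/n)$. A Taylor expansion shows that the logarithm of (19) equals
$$hS_n^\circ-\tfrac12h^2\mathcal I_n+o_{\mathbb P}(1).$$
By (23),
$$\mathcal I_n=\frac In\sum_{j=1}^n\frac{\alpha(Z_{i_j})^2}{\ell_n^2}+o(1).$$

For $z\le\ln(N/n)+d$, we have $|\alpha(z)|\le\ell_n/2+2d$. Among all $N$ units, the expected number with $Z_i>\ln(N/n)+d$ is $ne^{-d}=o(n)$. Since $\alpha/\ell_n$ is bounded, every design satisfies
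$$\mathcal I_n\le I/4+o_{\mathbb P}(1).$$

**Completion of the experiment.** The variable $\mathcal I_n$ need not converge. Following a device of Armstrong (2022), we add observations that bring it up to $I/4$. Given the data, let $\zeta_1,\dots,\zeta_n$ be independent normal variables with variance $1$ and mean $h\,m_n$, where
$$m_n=\big((I/4-\mathcal I_n)_+/n\big)^{1/2}.$$
A lower bound for this enlarged experiment applies to the original one. Its log-likelihood ratio is
$$hS_n-\frac{h^2I}8+o_{\mathbb P}(1),\qquad S_n=S_n^\circ+m_n\sum_{i=1}^n\zeta_i.$$

Under $h=0$, $S_n$ is a sum of $2n$ martingale differences. Its predictable variation $\max(\mathcal I_n,I/4)$ tends to $I/4$ in probability, and the sum of the conditional fourth moments is $O(1/n)$. The martingale central limit theorem gives $S_n\xrightarrow{d}\sqrt{I/4}\,\mathcal N$.

Theorem 1 now applies with $I_*=I/4$, $v_n=\sqrt n\,\ell_n$ and $\dot\gamma=\gamma_0$. It yields
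$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_\eta}P\big(\sqrt n\,\ell_n|\widehat\gamma-\gamma|>x\big)\ge\mathbb P\big(2\gamma_0I^{-1/2}|\mathcal N|>x\big).$$
The sequence of procedures was arbitrary. Letting $I\to\sigma^{-2}$ completes the proof. ∎
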